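# How Little Does It Take to Make Concept Fitting Hard? A Short Proof of W[2]-Hardness from One-Element Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

ApxFit$(k,t)$ asks for a description logic concept of size at most $k$ that errs on at most $t$ of the given labeled examples. Lu, Zhao, and Schmidt showed that it is **W[2]-hard** in $k$ whenever the available operators include $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$, even for $t=0$ and without concept names. We give a simpler proof of a stronger statement. Every example in our reduction is a single element with some loops, and a hitting set becomes a chain of nested quantifiers. Conversely, the role names of any fitting concept form a hitting set of the required size, so the structure of the concept never has to be analyzed. The proof covers **every fragment of $\mathcal{ALC}$ that has a quantifier**, including $L(\{\exists\})$, which was left open.

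## 1 INTRODUCTION

Bounded fitting learns a description logic (DL) concept by searching for a smallest one that agrees with the labeled data [ten Cate et al., 2023]. The decision problem behind each round of this search is NP-complete for all fragments of $\mathcal{ALC}$ with a quantifier [Funk et al., 2025], and also for a more expressive logic [Funk et al., 2026]. The reduction of Funk et al. [2025] starts from Hitting Set, but its size bound grows with the universe. It therefore does not tell us whether *small* concepts are hard to find.

Lu et al. [2026] address this question for ApxFit$(k,t)$, which also permits $t$ errors. Their main theorem is W[2]-hardness in $k$ for fragments containing $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$. Their proof is the only earlier one we know, and it is our starting point. We keep its encoding of universe elements as role names, its use of one reference example against one example per set, and its closing observation that a fitting concept must mention an element of every set. We change the examples and the witness concept so that the intervening analysis becomes unnecessary.

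The other ingredients also have precedents. Covering problems underlie the hardness of finding short consistent conjunctions [Haussler, 1988], and Arvind et al. [2007] give W[2]-based hardness results for learning juntas. Hitting sets are written as nested formulas by Fijalkow and Lagarde [2021] and as chains of existential restrictions by Funk et al. [2025]. Bordais et al. [2023] use temporal examples with a single repeating position, together with the fact that a separating formula must mention a symbol on which the examples differ. Representing a set by a state that loops on the letters outside it is familiar from the W[2]-hardness of finding short synchronizing words [Fernau et al., 2015]. Our observation is that, in DL fitting, such loops make the trivial bound on the number of role names in a concept tight.

**Contributions.**

1. **A simpler proof.** We prove the theorem of Lu et al. [2026] with one short paragraph for each direction of the reduction. The only result we import is the W[2]-hardness of Hitting Set (Section 4.1).
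2. **More fragments.** The proof needs neither $\sqcap$ nor $\sqcup$, which answers their question about $L(\{\exists\})$. For signatures without concept names, this classifies all operator sets (Section 4.3).

## 2 PRELIMINARIES

### 2.1 DESCRIPTION LOGICS

We use the conventions of Lu et al. [2026]. A *signature* $\Sigma=(\Sigma_C,\Sigma_R)$ lists finitely many concept names $A$ and role names $r$. The $\mathcal{ALC}$-concepts over $\Sigma$ are given by

$$C,D ::= \top \mid \bot \mid A \mid \neg C \mid C\sqcap D \mid C\sqcup D \mid \exists r.C \mid \forall r.C .$$

For $O\subseteq\{\sqcap,\sqcup,\neg,\exists,\forall\}$, the fragment $L(O)$ consists of the concepts formed from $\top$, $\bot$, and concept names using the operators in $O$. Each occurrence of a concept name, a role name, $\top$, or $\bot$ adds one to the *size* $\|C\|$, and nothing else is counted.

An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$. It assigns a subset $A^{\mathcal I}$ to each concept name, a binary relation $r^{\mathcal I}$ to each role name, and an element $a^{\mathcal I}$ to each individual name $a$. The *extension* $C^{\mathcal I}$ is defined recursively. The symbols $\top,\bot,\neg,\sqcap,\sqcup$ denote the domain, the empty set, complement, intersection, and union. An element belongs to $(\exists r.C)^{\mathcal I}$ if some $r$-successor of it is in $C^{\mathcal I}$, and to $(\forall r.C)^{\mathcal I}$ if all of them are. This recursion consults only the domain and the names that occur in $C$.

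A *labeled example* $(\mathcal I,a,\ell)$ consists of a finite interpretation, an individual name, and a label $\ell\in\{+,-\}$. A concept $C$ *fits* it when $a^{\mathcal I}\in C^{\mathcal I}\iff \ell=+$.

### 2.2 PARAMETERIZED COMPLEXITY

A problem with parameter $\kappa$ is *fixed-parameter tractable* (FPT) if inputs of length $n$ can be decided in time $f(\kappa)\,n^{O(1)}$ for a computable $f$. W[2]-hardness is preserved by polynomial-time many-one reductions whose output parameter is bounded by a computable function of the input parameter.

An instance $(U,\mathcal F,\kappa)$ of Hitting Set consists of a finite set $U$, a family $\mathcal F$ of subsets of $U$, and $\kappa\in\mathbb N$. It asks for a set $H\subseteq U$ of at most $\kappa$ elements that meets every member of $\mathcal F$. Parameterized by $\kappa$, this problem is W[2]-complete [Cygan et al., 2015, Chapter 13].

## 3 THE APXFIT PROBLEM

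**Definition 3.1** (Lu et al., 2026). Fix an operator set $O$. An instance of ApxFit$(k,t)$ consists of a signature $\Sigma$, a finite set $E$ of labeled examples over $\Sigma$, and $k,t\in\mathbb N$. It asks whether some $L(O)$-concept $C$ over $\Sigma$ with $\|C\|\le k$ fits all but at most $t$ members of $E$.

The signature belongs to the input, as in the hardness theorem of Lu et al. [2026, Section 4.1]. This is the only setting in which hardness can be expected. Once double negations are deleted, a concept of size at most $k$ has at most $4k$ syntax-tree nodes. Over a fixed signature, trying all such concepts is an FPT algorithm.

## 4 PARAMETERIZED COMPLEXITY

### 4.1 INTRACTABILITY BY CONCEPT SIZE

A concept of size $\kappa+1$ can mention at most $\kappa$ role names. We choose examples on which a concept of that size can also test any $\kappa$ role names.

**Theorem 4.1.** *Let $O$ contain $\exists$ or $\forall$. Then* ApxFit$(k,t)$ *is W[2]-hard parameterized by $k$, even when $t=0$, $\Sigma_C=\emptyset$, and every example has a one-element domain.*

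*Proof.* Let $(U,\mathcal F,\kappa)$ be a Hitting Set instance. Regard the elements of $U$ as role names, and put $\Sigma=(\emptyset,U)$, $k=\kappa+1$, and $t=0$. For $X\subseteq U$, let $\mathcal I_X$ have domain $\{d\}$, with $a^{\mathcal I_X}=d$ and

$$r^{\mathcal I_X}=\begin{cases}\emptyset & \text{if } r\in X,\\ \{(d,d)\} & \text{if } r\in U\setminus X.\end{cases}$$

If $\exists\in O$, the examples are $(\mathcal I_\emptyset,a,+)$ and $(\mathcal I_S,a,-)$ for all $S\in\mathcal F$. Otherwise $\forall\in O$, and we take the same examples with all labels reversed. The construction takes polynomial time, and $k$ depends only on $\kappa$.

*Forward.* Let $H=\{r_1,\dots,r_q\}$ be a hitting set with $q\le\kappa$. In $\mathcal I_X$, there is a path from $d$ labeled $r_1\cdots r_q$ exactly when all these loops are present, that is, when $H\cap X=\emptyset$. So there is such a path in $\mathcal I_\emptyset$, but in no $\mathcal I_S$ with $S\in\mathcal F$. The concepts

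$$\exists r_1.\exists r_2.\cdots\exists r_q.\top \qquad\text{and}\qquad \forall r_1.\forall r_2.\cdots\forall r_q.\bot$$

say, respectively, that such a path exists and that it does not. Hence the first fits all examples if $\exists\in O$, and the second does otherwise. Both have size $q+1\le k$.

*Reverse.* Let $C$ be any $\mathcal{ALC}$-concept over $\Sigma$ that has size at most $\kappa+1$ and fits all examples. Let $H$ be the set of role names in $C$. Since $C$ also contains $\top$ or $\bot$, we have $|H|\le\kappa$. Suppose that $H\cap S=\emptyset$ for some $S\in\mathcal F$. Then $\mathcal I_S$ and $\mathcal I_\emptyset$ have the same domain and agree on every name in $C$, so $C^{\mathcal I_S}=C^{\mathcal I_\emptyset}$. This is impossible, because $C$ fits both examples and their labels differ. Thus $H$ is a hitting set. □

Every operator set containing $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$ satisfies the hypothesis, so Theorem 4.1 of Lu et al. [2026] is a special case. The proof also applies unchanged when size means the number of syntax-tree nodes, as in Funk et al. [2025].

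**Example 4.2.** Let $\mathcal F$ consist of the three two-element subsets of $U=\{r_1,r_2,r_3\}$, and let $\exists\in O$. The positive example has all three loops, and each negative example has just one. The hitting set $\{r_1,r_2\}$ gives the fitting concept $\exists r_1.\exists r_2.\top$ of size 3. A concept of size at most 2 mentions at most one role name, say $r_i$. It cannot separate the positive example from the negative example with the $r_i$-loop. This matches the fact that no single element hits all three sets.

### 4.2 DISCUSSION

**Relation to the earlier proof.** In the examples of Lu et al. [2026], all edges lead from a root to a second element without successors. Their witness is the conjunction $\exists r_1.\top\sqcap\dots\sqcap\exists r_q.\top$, so their size bound is $2\kappa$. A concept of that size may mention $2\kappa-1$ role names, and the reverse direction must therefore show that each *useful* role name costs two symbols. Their Appendix A does this by defining a recursive truth value for concepts at elements without successors, classifying the quantified subconcepts that distinguish the roots, and charging each of them for its filler. It then proves the hitting property and dualizes the construction.

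With loops, quantifiers can be nested, and all $q$ tests share one occurrence of $\top$ or $\bot$. The auxiliary truth value, the classification, and the charging argument all disappear. Only the hitting property remains, and it is proved once for both quantifiers.

**Counting all role names.** The distinction between useful and other role names cannot simply be dropped from the earlier reduction. Step 3 of its proof asserts $2|R(C)|\le\|C\|$, where $R(C)$ indexes all role names in $C$. However, $\exists r_1.\forall r_2.\forall r_3.\top$ has size 4 and three role names, and it fits the instance built there from $U=\{u_1,u_2,u_3\}$, $\mathcal F=\{\{u_1\}\}$, and $\kappa=2$. The step can be repaired by counting only the role names of outermost quantifiers. Our reduction needs no such distinction.

### 4.3 SUMMARY

Theorem 4.1 yields a complete classification for signatures without concept names, at every noise level.

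**Corollary 4.3.** *Fix $O$ and $t\in\mathbb N$, and consider instances with $\Sigma_C=\emptyset$. If $O$ contains a quantifier, then* ApxFit$(k,t)$ *is W[2]-hard parameterized by $k$. Otherwise it is solvable in polynomial time.*

*Proof.* For hardness, replace each example in the reduction by $t+1$ copies that use distinct individual names for $d$. A concept then makes either no errors or at least $t+1$, so the answer is unchanged. Without quantifiers and concept names, every concept is equivalent to $\top$ or $\bot$. These two have the least possible size, so it suffices to try them. □

Table 1: Complexity of ApxFit$(k,t)$ parameterized by $k$, for $\Sigma_C=\emptyset$.

| Operator set $O$ | Complexity | Reference |
|---|---|---|
| contains $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$ | W[2]-hard | Lu et al. [2026]; reproved in Thm. 4.1 |
| any other set containing $\exists$ or $\forall$ | W[2]-hard | Thm. 4.1 |
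| contains neither $\exists$ nor $\forall$ | polynomial time | Cor. 4.3 |

## 5 CONCLUSION AND FUTURE WORK

Fitting a small concept is W[2]-hard already because one must choose which role names to mention. One-element examples isolate this choice, and a single quantifier suffices to express it. Our argument gives only a lower bound, and we have not determined for which fragments ApxFit$(k,t)$ on arbitrary finite interpretations belongs to W[2].

## References

Vikraman Arvind, Johannes Köbler, and Wolfgang Lindner. Parameterized Learnability of $k$-Juntas and Related Problems. In *Proc. ALT'07*. Springer, 2007.

Benjamin Bordais, Daniel Neider, and Rajarshi Roy. Learning Temporal Properties is NP-hard. arXiv:2312.11403, 2023.

Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*. Springer, 2015.

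Henning Fernau, Pinar Heggernes, and Yngve Villanger. A Multi-Parameter Analysis of Hard Problems on Deterministic Finite Automata. *J. Comput. Syst. Sci.*, 81(4):747–765, 2015.

Nathanaël Fijalkow and Guillaume Lagarde. The Complexity of Learning Linear Temporal Formulas from Examples. arXiv:2102.00876, 2021.

Maurice Funk, Jean Christoph Jung, and Tom Voellmer. SAT-Based Bounded Fitting for the Description Logic $\mathcal{ALC}$. In *Proc. ISWC'25*, volume 16140 of *LNCS*, pages 42–60. Springer, 2025.

Maurice Funk, Jean Christoph Jung, and Tom Voellmer. Bounded Fitting for Expressive Description Logics. arXiv:2605.07452, 2026.

David Haussler. Quantifying Inductive Bias: AI Learning Algorithms and Valiant's Learning Framework. *Artif. Intell.*, 36(2):177–221, 1988.

Chang Lu, Yizheng Zhao, and Renate A. Schmidt. When Can We Learn from Noisy Logical Data? Parameterized Complexity of Approximate Concept Fitting in Description Logics. In *Proc. UAI'26*, volume 337 of *PMLR*, pages 3979–3998, 2026.

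Balder ten Cate, Maurice Funk, Jean Christoph Jung, and Carsten Lutz. SAT-Based PAC Learning of Description Logic Concepts. In *Proc. IJCAI'23*, pages 3347–3355, 2023.
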